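# BiCG, Padé approximation, and the limits of stabilization for shifted and scaled Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study BiCG, and methods such as CGS and BiCGSTAB that multiply its residual by a second polynomial, on the system $(\mathbf I+\sigma\mathbf G_N)\mathbf x=\mathbf b$. Here $\mathbf G_N$ is a complex Ginibre matrix, $0<\sigma<1$, the vector $\mathbf b$ is independent of $\mathbf G_N$ and is also the shadow vector, and arithmetic is exact. As $N\to\infty$ with the step $k\ge2$ fixed, the relative BiCG residual norm has a random limit, described by Padé approximants of a Gaussian power series. In this limit we determine how much a second polynomial can repair. However it is chosen, the residual exceeds the GMRES residual of the same total degree by a factor whose geometric mean is at least of order $k^{1/4}$. The best polynomial of degree $k$ attains this order.

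**Key words.** BiCG, BiCGSTAB, GMRES, random matrices, Padé approximation

**AMS subject classifications.** 65F10, 60B20, 41A21

## 1. Introduction

Krylov subspace methods for a non-Hermitian system $\mathbf{Ax}=\mathbf b$ trade optimality against cost per step. Started from zero, GMRES produces the optimal residual,

$$\|\mathbf r^{(k)}\|=\min_{\deg p\le k,\ p(0)=1}\|p(\mathbf A)\mathbf b\|,$$

but stores a basis that grows with $k$. The biconjugate gradient method (BiCG) [7] runs on short recurrences. With the usual choice of $\mathbf b$ as shadow vector, its residual is determined by

$$\mathbf s^{(k)}=\varphi_k(\mathbf A)\mathbf b,\qquad \deg\varphi_k\le k,\quad \varphi_k(0)=1,\qquad \mathbf b^*\mathbf A^j\mathbf s^{(k)}=0\quad(0\le j<k).\tag{1.1}$$

CGS [16], BiCGSTAB [18], BiCGSTAB($\ell$) [15] and GPBiCG [19] all have residuals of the form $\psi(\mathbf A)\mathbf s^{(k)}$. They differ in their choice of the *stabilizing polynomial* $\psi$, which has degree at most $k$ and satisfies $\psi(0)=1$. All such methods can be assessed at once through the loss

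$$L_N(k,m):=\frac{1}{\|\mathbf r^{(k+m)}\|}\ \min_{\deg\psi\le m,\ \psi(0)=1}\|\psi(\mathbf A)\mathbf s^{(k)}\|\ \ge 1,\tag{1.2}$$

where $\mathbf A$ is $N\times N$ and $k+m<N$. The case $m=0$ compares BiCG itself with GMRES. The case $m=k$ describes the best possible method of BiCGSTAB type.

Classical comparisons of Lanczos-type methods with optimal ones involve quantities generated by the iteration, such as an inf-sup constant [2] or the condition number of the Lanczos basis [8]. The shadow vector matters greatly: for about $N/2$ steps, any three-term recurrence is the two-sided Lanczos process for some shadow vector [9]. See [10] for a survey and [12] for experiments that include a random matrix.

Chen, Greenbaum and Trogdon [5] showed that GMRES on a shifted and scaled Ginibre matrix has a deterministic limiting convergence curve, as conjugate gradients does on Wishart matrices [6]. They went on to vary the right hand side. We keep their independent right hand side and vary the method:

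> *Is BiCG also deterministic on these systems, and can a stabilizing polynomial bring it within a constant factor of GMRES?*

For complex Ginibre matrices, in exact arithmetic and with $N\to\infty$ taken first, both answers are no. The best stabilizing polynomial of degree $k$ leaves a loss of order exactly $k^{1/4}$ in geometric mean. We are not aware of an earlier limit law for BiCG on a non-Hermitian ensemble, or of a sharp average-case bound for this class of methods.

The loss comes from Ritz values outside the limiting spectrum. A stabilizing polynomial can add roots to the residual polynomial, but it cannot remove these. In the limit they correspond to poles of Padé approximants to white noise, whose clustering at the unit circle was studied by Barone [3] and by Bessis and Perotti [4]. We need more than clustering: the exponent $1/4$ comes from counting the poles, with the correct constant, at every distance from the circle between $1$ and $1/k$.

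## 2. Preliminaries

### 2.1. Notation

Let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $\mu$ be normalized arc length on the unit circle $\mathbb T$. We write $\|f\|_p$ for the norm in $L^p(\mu)$, and $[X]_p:=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. Constants $C$, and those implied by $O(\cdot)$, are absolute unless a subscript shows a dependence.

For $\sigma\in(0,1)$ and a polynomial $f$ with $f(\sigma)\ne0$, define

$$\mathcal E_m(f):=\min\{\|fg\|_2:\ g\in\mathcal P_m,\ f(\sigma)g(\sigma)=1\}.$$

This is unchanged when $f$ is multiplied by a nonzero constant. By Cauchy–Schwarz,

$$\mathcal E_m(1)=\Big(\frac{1-\sigma^2}{1-\sigma^{2m+2}}\Big)^{1/2}.\tag{2.1}$$

### 2.2. Padé denominators of a Gaussian power series

Let $\xi_j$, $j\in\mathbb Z$, be independent standard complex Gaussians. For $f=\sum f_jx^j$ analytic near $\mathbb T$, put $\xi(f):=\sum f_j\xi_j$. Let $D_n:=\det[\xi_{i+j}]_{0\le i,j<n}$, with $D_0=1$.

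Almost surely there is a unique monic $P_n$ of degree $n$ with $\xi(P_nf)=0$ for all $f\in\mathcal P_{n-1}$, namely

$$P_n(z)=D_n^{-1}\det[z\xi_{i+j}-\xi_{i+j+1}]_{0\le i,j<n}.\tag{2.2}$$

Its reversal $Q_n(z):=z^nP_n(1/z)$ is the denominator of the $[n-1/n]$ Padé approximant to $\sum_{j\ge0}\xi_jz^j$.

We use three symmetries of the Gaussian law.

- *Rotation.* For $|\omega|=1$, the map $\xi_j\mapsto\omega^j\xi_j$ sends $P_n(z)$ to $\omega^nP_n(z/\omega)$.
- *Conjugation.* The map $\xi_j\mapsto\bar\xi_j$ conjugates the coefficients of $P_n$.
- *Reversal.* The map $\xi_j\mapsto\xi_{2n-1-j}$ shows that $Q_n$ has the law of $P_n/P_n(0)$.

The logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable. By (2.2), $\mathbb E\log|P_n(0)|=0$. Hence

$$\Phi_n(r):=\mathbb E\log|P_n(z)|=\mathbb E\log|Q_n(z)|,\qquad r=|z|,$$

is well defined. It vanishes at $0$, and it is nondecreasing by Jensen's formula.

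The next lemma is a version of the a priori Green's function bound of Aizenman and Molchanov [1]. It is proved in Section 7.3.

**Lemma 2.1.** *Let $\mathbf H(\boldsymbol\xi)$ be a complex symmetric matrix depending linearly on a standard complex Gaussian vector $\boldsymbol\xi$, with $\det\mathbf H\not\equiv0$. Suppose that $\mathbf H(\mathbf e_i)=\mathbf v_i\mathbf v_i^{\mathsf T}$ for deterministic vectors $\mathbf e_i,\mathbf v_i$, $i=1,2$. Then, for $1\le p<2$,*

$$[\mathbf v_1^{\mathsf T}\mathbf H(\boldsymbol\xi)^{-1}\mathbf v_2]_p\le C_p(\|\mathbf e_1\|\,\|\mathbf e_2\|)^{1/2}.$$

## 3. BiCG on random systems

Throughout, $\mathbf G_N$ is an $N\times N$ matrix of independent centered complex Gaussians of variance $1/N$. We take $\mathbf A=\mathbf I+\sigma\mathbf G_N$ with $\sigma\in(0,1)$ fixed, and $\mathbf b\neq\mathbf 0$ independent of $\mathbf G_N$.

Almost surely BiCG does not break down. Indeed, for $k\le N$ the determinants $\det[\mathbf b^*\mathbf A^{i+j}\mathbf b]_{i,j<k}$ and $\det[\mathbf b^*\mathbf A^{i+j+1}\mathbf b]_{i,j<k}$ are polynomials in the entries of $\mathbf A$. They are nonzero when $\mathbf A$ is Hermitian positive definite with $\mathbf b$ as a cyclic vector.

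By [5, Theorem 3.1] and (2.1), $\|\mathbf r^{(k)}\|/\|\mathbf b\|\to\sigma^k\mathcal E_k(1)$ in probability. In Section 4 we find the corresponding limit for BiCG.

**Theorem 3.1.** *For fixed $k\ge1$ and $m\ge0$, as $N\to\infty$,*

$$\min_{\deg\psi\le m,\ \psi(0)=1}\frac{\|\psi(\mathbf A)\mathbf s^{(k)}\|}{\|\mathbf b\|}\ \xrightarrow{\ \mathrm{dist.}\ }\ \sigma^{k+m}\,\mathcal E_m(Q_{k-1}),$$

*jointly over any finite set of pairs $(k,m)$. In particular, $\|\mathbf s^{(k)}\|/\|\mathbf b\|$ converges in distribution to $\sigma^k\|Q_{k-1}\|_2/|Q_{k-1}(\sigma)|$. For $k\ge2$ this limit has infinite second moment.*

For example, at step $2$ the limit is $\sigma^2((1+\sigma^2)\mathcal U)^{-1/2}$, with $\mathcal U$ uniform on $[0,1]$.

It follows that $L_N(k,m)$ converges in distribution to

$$L(k,m):=\frac{\mathcal E_m(Q_{k-1})}{\mathcal E_{k+m}(1)}\ge1 .$$

Our main result gives the size of this limiting loss.

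**Theorem 3.2.** *Let $\sigma\in(0,1)$ and $k\ge2$.*

1. *For every $m\ge0$,*
$$\mathbb E\log L(k,m)\ \ge\ \tfrac14\log\big((1-\sigma)k\big)-C.$$
2. *For every $m\ge k$,*
$$\mathbb E\log L(k,m)\ \le\ \tfrac14\log k+C_\sigma.$$
3. *With probability at least $\frac17-C_\sigma/\log k$, we have $L(k,m)\ge\frac12k^{1/8}$ for all $m$ simultaneously.*

Since $\log L_N\ge0$, Fatou's lemma shows that the bound in part 1 also holds for $\liminf_{N\to\infty}\mathbb E\log L_N(k,m)$.

The bound is uniform in $m$, so even switching to GMRES after $k$ steps of BiCG does not recover the loss. Short recurrences as such are not the cause. Richardson iteration has limiting relative residual $\sigma^k$, by (4.1) below, which is within a factor $(1-\sigma^2)^{-1/2}$ of GMRES.

The exponent comes from the following estimate, proved in Section 5.

**Theorem 3.3.** *Let $\nu_n(r)$ be the expected number of zeros of $Q_n$ in $|z|<r$. If $0<r<1$ and $t:=n(1-r)\ge1$, then*

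$$\nu_n(r)=\frac{r^2}{2(1-r^2)}\big(1+O(t^{-1/4})\big),\qquad \Phi_n(r)=\frac14\log\frac1{1-r^2}+O(t^{-1/4}).$$

*Moreover, $\Phi_n(1)=\frac14\log n+O(1)$ for all $n\ge1$.*

The leading term of $\nu_n(r)$ is half the expected number of zeros of the Gaussian series itself [13].

Without stabilization, the loss is still only polynomial.

**Theorem 3.4.** *Let $\sigma\in(0,1)$. Then $\mathbb E L(k,0)\le C_\sigma k^{3/2}$, and $L(k,0)^{1/k}\to1$ almost surely. For every $K\ge1$,*

$$\frac14\log K-C_\sigma\ \le\ \frac1K\sum_{k=1}^K\mathbb E\log L(k,0)\ \le\ \frac12\log K+C_\sigma.$$

Several things are left open. We do not prove that $\log L(k,m)$ concentrates about its mean, and we do not find the exponent for $m=0$ (see Appendix A). Methods such as QMR, whose residual polynomial need not contain the factor $\varphi_k$, are not covered.

## 4. Limiting behavior of BiCG with independent right hand sides

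By unitary invariance we may take $\mathbf b$ to be the first coordinate vector. Write $\mathbf G=\mathbf G_N$.

It is shown in [5, Section 4] that each fixed leading block of the Arnoldi Hessenberg matrix of $(\mathbf G,\mathbf b)$ converges in probability to the corresponding block of the lower shift matrix. Thus, for fixed $J$, the Gram matrix of $\mathbf b,\mathbf{Gb},\dots,\mathbf G^J\mathbf b$ tends to the identity. That is,

$$\sup_{0\ne f\in\mathcal P_J}\left|\frac{\|f(\mathbf G)\mathbf b\|}{\|f\|_2}-1\right|\to0\quad\text{in probability}.\tag{4.1}$$

BiCG is driven by the moments $c_j:=\mathbf b^*\mathbf G^j\mathbf b$. For $j\ge1$ these tend to zero, so their fluctuations decide the outcome. Gaussian limits of this kind appear in [17], and we include the short argument.

Partition

$$\mathbf G=\begin{bmatrix}a&\mathbf y^{\mathsf T}\\ \mathbf x&\mathbf G'\end{bmatrix}.$$

Given $(\mathbf x,\mathbf G')$, the variables $\sqrt N\,\mathbf y^{\mathsf T}(\mathbf G')^j\mathbf x$ are jointly Gaussian. Their covariances are the inner products of the vectors $(\mathbf G')^j\mathbf x$. This covariance matrix tends to the identity, by (4.1) applied to $(\mathbf G',\mathbf x)$.

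We have $c_1=a$. For $j\ge2$, splitting closed paths at their returns to the first index shows that $c_j-\mathbf y^{\mathsf T}(\mathbf G')^{j-2}\mathbf x$ is a finite sum of products. Each product has at least two factors from among $a$ and the $\mathbf y^{\mathsf T}(\mathbf G')^i\mathbf x$. Hence, in the sense of finite-dimensional distributions,

$$\sqrt N(c_1,c_2,c_3,\dots)\to(\xi_{-1},\xi_0,\xi_1,\dots).$$

Put $\lambda=-1/\sigma$. By (1.1), $\mathbf s^{(k)}=\chi(\mathbf G)\mathbf b/\chi(\lambda)$, where $\chi=\sum\chi_ix^i$ is monic of degree $k$ and

$$\sum_{i=0}^k\chi_ic_{i+j}=0,\qquad 0\le j<k.$$

Multiply the equations with $j\ge1$ by $\sqrt N$. Since $c_0=1$, the limiting system is

$$\chi_0=0,\qquad\sum_{i=0}^k\chi_i\xi_{i+j-2}=0\quad(1\le j<k).$$

Its determinant is $D_{k-1}$, which is almost surely nonzero, and its solution is $\chi=xP_{k-1}$. Also $P_{k-1}(\lambda)\ne0$ almost surely. By (4.1) and the continuous mapping theorem, the minimum in Theorem 3.1 converges in distribution to

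$$\min\{\|xP_{k-1}g\|_2:\ g\in\mathcal P_m,\ \lambda P_{k-1}(\lambda)g(\lambda)=1\},$$

jointly in $(k,m)$.

Reverse the coefficients of $xP_{k-1}g$, regarded as an element of $\mathcal P_{k+m}$. This turns the minimum into $\sigma^{k+m}\mathcal E_m(Q_{k-1}(-\,\cdot\,))$. The rotation $\xi_j\mapsto(-1)^j\xi_j$ removes the minus sign for all $k$ at once.

Finally, let $n=k-1\ge1$. By (2.2), $Q_n(\sigma)$ is an affine function of $\xi_{2n-1}$, with almost surely nonzero slope $-\sigma^nD_{n-1}P_{n-1}(1/\sigma)/D_n$. Therefore $\mathbb E|Q_n(\sigma)|^{-2}=\infty$. Since $\|Q_n\|_2\ge1$, this completes the proof of **Theorem 3.1**. ∎

## 5. Zeros of Padé denominators and a loop equation

Fix $n\ge1$ and $0<r\le1$, and write $P=P_n$. Define

$$\eta(f):=\xi((x-r)f),\qquad \mathbf H:=[\eta(x^{i+j})]_{0\le i,j<n},\qquad \mathbf v(x):=(1,x,\dots,x^{n-1})^{\mathsf T}.$$

By (2.2), $\det\mathbf H=(-1)^nD_nP(r)$, which is almost surely nonzero. Put

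$$B(x,y):=\mathbf v(x)^{\mathsf T}\mathbf H^{-1}\mathbf v(y),\qquad K(x):=B(x,x).$$

The kernel $B$ reproduces polynomials: $\eta_y(B(a,y)f(y))=f(a)$ for $f\in\mathcal P_{n-1}$. The subscript names the variable on which the functional acts.

Let $F\in\mathcal P_n$ satisfy $F(r)=1$, and take $f=(F-P/P(r))/(x-r)$. Since $\xi$ annihilates $P\,\mathcal P_{n-1}$, we obtain

$$\frac{P(a)}{P(r)}=F(a)-(a-r)\,\xi_y\big(B(a,y)F(y)\big).\tag{5.1}$$

Let $\mathbf e(a)\in\mathbb C^{2n}$ have entries $e_j(a)=\sum_{i<j}a^{j-1-i}r^i$ for $0\le j<2n$. Then $e_{j+1}-re_j=a^j$. So substituting $\mathbf e(a)$ for $(\xi_0,\dots,\xi_{2n-1})$ turns $\mathbf H$ into $\mathbf v(a)\mathbf v(a)^{\mathsf T}$. Lemma 2.1 gives

$$[B(a,y)]_p\le C_p\big(\|\mathbf e(a)\|\,\|\mathbf e(y)\|\big)^{1/2},\qquad1\le p<2.\tag{5.2}$$

In particular, the coefficients of $K$ have finite moments of order $3/2$, so their products with Gaussian variables are integrable.

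Differentiating $\log\det\mathbf H$ in $r$ gives

$$P'(r)/P(r)=-\xi(K),\tag{5.3}$$

which is therefore integrable. By rotation invariance and Fubini's theorem, $P'/P$ is almost surely integrable on $|z|=r$, so $P$ has no zero there. The argument principle now yields

$$\nu_n(r)=\mathbb E\,[\,rP'(r)/P(r)\,].\tag{5.4}$$

Choosing $F$ in (5.1) to be concentrated near $r$ gives the following bounds. The proof is in Section 7.2.

**Lemma 5.1.** *Let $1\le p<2$, $0<r\le1$ and $|a|\le1$. Then*

$$[P(a)/P(r)-1]_p\le C_p\,n|a-r|.\tag{5.5}$$

*If $\delta:=1-r\ge1/n$ and $|a-r|\le\delta/2$, then also*

$$[P(a)/P(r)-1]_p\le C_p(n\delta)^{3/4}.\tag{5.6}$$

### 5.1. An exact identity

We next use the invariance of white noise under reparametrization of the circle. The idea is that of the loop equations of random matrix theory [11], applied here to the logarithm of a random Hankel determinant.

**Lemma 5.2.** *For $0<r<1$,*

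$$\big(2n(1-r^2)+3r^2-1\big)\,\mathbb E\frac{P'(r)}{P(r)}=nr+2r(1-r^2)\,\mathbb E\frac{P''(r)}{P(r)}.\tag{5.7}$$

*Proof.* For deterministic $f$ analytic near $\mathbb T$, set

$$T(f):=\eta(fK),\qquad U(f):=\eta(f\,xK').$$

These are integrable by (5.2). Also set

$$u_+:=\frac{x}{1-rx},\qquad u_-:=\frac1{x-r},\qquad w:=(1-rx)(1-r/x).$$

Then $u_-(x)=u_+(1/x)$, and $w=|x-r|^2$ on $\mathbb T$.

*Step 1: unitary invariance.* Write $g:=(x-r)K=\sum_{j=0}^{2n-1}g_jx^j$. Then $g_j=\partial\log\det\mathbf H/\partial\xi_j$.

Let $X$ be a differential operator with coefficients analytic near $\mathbb T$ that is skew-Hermitian in $L^2(\mu)$. We claim that

$$\operatorname{Re}\mathbb E\,\xi(Xg)=0.\tag{5.8}$$

In the monomial basis, $\xi(Xg)=\sum_{i\in\mathbb Z}\sum_{j=0}^{2n-1}\xi_iX_{ij}g_j$. Terms with $i\notin[0,2n)$ have mean zero by independence.

Let $\mathbf X_0$ be the remaining $2n\times2n$ block, which is skew-Hermitian. Let $\gamma(t)$ be $\det\mathbf H$ evaluated at $e^{t\mathbf X_0^{\mathsf T}}(\xi_0,\dots,\xi_{2n-1})^{\mathsf T}$. The remaining terms sum to $\gamma'(0)/\gamma(0)$.

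This flow preserves the Gaussian law, so $\gamma'(t)/\gamma(t)$ has the same integrable law for every $t$. Hence $\gamma'/\gamma$ is almost surely integrable on $[0,1]$, and the analytic function $\gamma$ has no zero there. Taking expectations in

$$\log|\gamma(1)|-\log|\gamma(0)|=\int_0^1\operatorname{Re}\frac{\gamma'(t)}{\gamma(t)}\,dt$$

proves (5.8).

With $x=e^{\mathrm i\theta}$, the operator $Y:=w^{-1}(2\sin\theta\,\partial_\theta+\cos\theta)$ is skew-Hermitian in $L^2(w\,d\mu)$, by integration by parts. Using $wu_+=x-r$ and $wu_-=x^{-1}-r$, we can write it as

$$Y=(u_+-u_-)\,x\partial_x+\frac{(1+r^2)(u_++u_-)+2r}{2(1-r^2)}.$$

Apply (5.8) to $X=(x-r)Y(x-r)^{-1}$. Since $\xi(Xg)=\eta(YK)$ and $T(1)=n$, we get

$$\operatorname{Re}\mathbb E\left[U(u_+)-U(u_-)+\frac{(1+r^2)\big(T(u_+)+T(u_-)\big)+2nr}{2(1-r^2)}\right]=0.\tag{5.9}$$

*Step 2: reflection.* The Gaussian sequence $\eta(x^j)=\xi_{j+1}-r\xi_j$ is stationary and circularly symmetric, with real covariances. Its law is therefore invariant under $j\mapsto2n-2-j$.

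This reflection replaces $K(x)$ by $x^{2n-2}K(1/x)$, and $\eta(f)$ by $\eta(x^{2n-2}f(1/x))$. Consequently

$$\mathbb ET(u_+)=\mathbb ET(u_-),\qquad \mathbb EU(u_+)=(2n-2)\,\mathbb ET(u_-)-\mathbb EU(u_-).\tag{5.10}$$

*Step 3: evaluation.* By (5.3), $T(u_-)=\xi(K)=-P'(r)/P(r)$. Next,

$$U(u_-)=\xi(xK')=\eta(K')+r\,\xi(K'),\qquad K'(x)=2\,\partial_1B(x,x).$$

If a linear map $\mathcal L$ on $\mathcal P_{n-1}$ acts on the first variable of $B$, then

$$\eta\big((\mathcal LB)(x,x)\big)=\sum_{i,j,l}(\mathbf H^{-1})_{ij}\,\mathcal L_{li}\,\mathbf H_{lj}=\operatorname{tr}\mathcal L.$$

The maps $f\mapsto f'$ and $f\mapsto(f'(x)-f'(r))/(x-r)$ lower degrees, so both have trace zero. The first gives $\eta(K')=0$. The second gives $\xi(K')=2\,\xi_y(\partial_1B(r,y))$.

By (5.1) with $F=1$,

$$\xi_y(B(a,y))=\frac{1-P(a)/P(r)}{a-r}.$$

Its derivative at $a=r$ is $-P''(r)/(2P(r))$. Thus $U(u_-)=-rP''(r)/P(r)$.

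Substituting these values and (5.10) into (5.9) gives the real part of (5.7). Both expectations in (5.7) are real, by conjugation symmetry. ∎

### 5.2. Counting zeros

Let $\delta=1-r$ and $t=n\delta\ge1$. Cauchy's formula on $|a-r|=\delta/2$, together with (5.6), gives

$$\mathbb E|P''(r)/P(r)|\le C\delta^{-2}t^{3/4}.$$

So the right side of (5.7) is $nr(1+O(t^{-1/4}))$.

The coefficient on the left of (5.7) is at least $n(1-r^2)$, and it equals $2n(1-r^2)(1+O(1/t))$. With (5.4), this gives the stated formula for $\nu_n(r)$.

By Jensen's formula,

$$\Phi_n(r)=\int_0^r\frac{\nu_n(s)}s\,ds=\frac14\log\frac1{1-r^2}+O\Big(n^{-1/4}\int_0^r(1-s)^{-5/4}\,ds\Big),$$

and the error is $O(t^{-1/4})$.

For $n\ge2$, take $r=1-1/n$. Then $\Phi_n(r)=\frac14\log n+O(1)$. Since $\nu_n\le n$, we also have $0\le\Phi_n(1)-\Phi_n(r)\le n\log(1/r)\le C$. The case $n=1$ only affects the constant. This proves **Theorem 3.3**. ∎

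## 6. Stabilizing polynomials and Szegő's theorem

Let $d\mu_\sigma:=(1-\sigma^2)|1-\sigma x|^{-2}d\mu$ be harmonic measure at $\sigma$. For a polynomial $f$ with zeros $z_j$ and $f(\sigma)\ne0$, put

$$S(f):=\int\log|f|\,d\mu_\sigma-\log|f(\sigma)|=\sum_{|z_j|<1}\log\left|\frac{1-\sigma\bar z_j}{\sigma-z_j}\right|.$$

The second equality is the Poisson–Jensen formula. It shows that $S\ge0$ and $S(fg)=S(f)+S(g)$.

If $f$ has no zeros on $\mathbb T$, let $\hat V_j$ be the Fourier coefficients of $V=\log|f|^2$. Define

$$\mathcal H(f):=\sum_{j\ge1}j|\hat V_j|^2=2\iint\frac{\log^2|f(x)/f(y)|}{|x-y|^2}\,d\mu(x)\,d\mu(y),\tag{6.1}$$

where the equality follows from Parseval's identity.

**Lemma 6.1.** *If the polynomial $f$ has no zeros on $\mathbb T\cup\{\sigma\}$, then for every $m\ge0$,*

$$\frac12\log(1-\sigma^2)\ \le\ \log\mathcal E_m(f)-S(f)\ \le\ \frac{1+\sigma}{2(1-\sigma)}\left(1+\frac{\mathcal H(f)}{m+1}\right).$$

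*Proof.* Suppose $f(\sigma)g(\sigma)=1$. Jensen's inequality for $\mu_\sigma$ gives

$$\log\|fg\|_2^2\ge\int\log\Big(|fg|^2\,\frac{|1-\sigma x|^2}{1-\sigma^2}\Big)d\mu_\sigma=2S(fg)+\log(1-\sigma^2).$$

Since $S(fg)\ge S(f)$, the lower bound follows.

For the upper bound, let

$$M:=\exp\int\log|f|\,d\mu,\qquad d_m:=\min\{\|fg\|_2^2:\ g\in\mathcal P_m,\ g(0)=1\}.$$

The $d_m$ are nonincreasing and at least $M^2$. The product $d_0\cdots d_{m-1}$ is the $m\times m$ Toeplitz determinant with symbol $|f|^2$.

For a positive real-analytic symbol, the strong Szegő theorem [14, Chapter 6] states that this determinant, divided by $M^{2m}$, tends to $e^{\mathcal H(f)}$. Thus $\sum_{m\ge0}\log(d_m/M^2)=\mathcal H(f)$. By monotonicity,

$$\varepsilon:=\tfrac12\log(d_m/M^2)\le\frac{\mathcal H(f)}{2(m+1)}.$$

Let $g$ attain $d_m$. It has no zero $z$ with $|z|<1$, since replacing the factor $1-x/z$ by $1-\bar zx$ would reduce $\|fg\|_2$. Therefore $F:=fg/\sqrt{d_m}$ satisfies

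$$\|F\|_2=1,\qquad S(F)=S(f),\qquad\int\log|F|\,d\mu=-\varepsilon.$$

Since $\log^+|F|\le|F|^2/2$, we have $\int\log^-|F|\,d\mu\le\frac12+\varepsilon$. The density of $\mu_\sigma$ is at most $(1+\sigma)/(1-\sigma)$, so

$$\log\mathcal E_m(f)\le-\log|F(\sigma)|=S(f)-\int\log|F|\,d\mu_\sigma\le S(f)+\frac{1+\sigma}{1-\sigma}\Big(\frac12+\varepsilon\Big).\qquad∎$$

For Padé denominators, a degree $m$ of order $n$ makes the upper bound effective.

**Lemma 6.2.** *For $n\ge1$, $\mathbb E\mathcal H(Q_n)\le Cn$.*

*Proof.* By reversal we may use $P_n$ in place of $Q_n$. By Section 5, it almost surely has no zeros on $\mathbb T$.

For $x,y\in\mathbb T$, put $Z=P_n(x)/P_n(y)$ and $t=n|x-y|$. Rotation invariance and (5.5) with $r=1$ give

$$[Z-1]_{3/2}+[Z^{-1}-1]_{3/2}\le Ct.$$

We also have

$$\big|\log|Z|\big|\le\log(1+|Z-1|)+\log(1+|Z^{-1}-1|),$$

and $\log^2(1+u)\le C\min(u^{3/2},u^{1/2})$ for $u\ge0$. Hence $\mathbb E\log^2|Z|\le C\min(t^{3/2},t^{1/2})$. By (6.1),

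$$\mathbb E\mathcal H(P_n)\le Cn\int_0^\infty\frac{\min(t^{3/2},t^{1/2})}{t^2}\,dt\le Cn.\qquad∎$$

## 7. Deferred proofs

### 7.1. Proof of main bound

*Proof of Theorem 3.2.* Let $n=k-1$ and $S=S(Q_n)$. Then

$$\mathbb ES=\Phi_n(1)-\Phi_n(\sigma).$$

By (2.1) and the lower bound in Lemma 6.1,

$$L(k,m)\ge(1-\sigma^{2k})^{1/2}\,e^{S}\qquad\text{for all }m\ge0.\tag{7.1}$$

*Part 1.* If $(1-\sigma)k<2$, the claim follows from $L\ge1$. Otherwise $n(1-\sigma)\ge1$ and $\sigma^{2k}\le e^{-4}$. Theorem 3.3 then gives

$$\mathbb ES=\tfrac14\log\big(n(1-\sigma^2)\big)+O(1),$$

and the claim follows from (7.1).

*Part 2.* Since $\Phi_n(\sigma)\ge0$, we have $\mathbb ES\le\frac14\log k+C$. Also $\mathcal E_{k+m}(1)\ge(1-\sigma^2)^{1/2}$. Lemmas 6.1 and 6.2 now give

$$\mathbb E\log L(k,m)\le\frac14\log k+C_\sigma\Big(1+\frac{k}{m+1}\Big).$$

For $m\ge k$ this is the claim.

*Part 3.* By Jensen's inequality, reversal and (5.5),

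$$\mathbb Ee^S\le\int\mathbb E\left|\frac{P_n(x)}{P_n(\sigma)}\right|d\mu_\sigma(x)\le Ck.$$

Because $S-\log k\le e^S/k$, we have the pointwise bound

$$S\le\tfrac18\log k+\tfrac78\log k\cdot\mathbf 1\big[S>\tfrac18\log k\big]+e^S/k.$$

Take expectations and use $\mathbb ES\ge\frac14\log k-C_\sigma$. This gives

$$\mathbb P\big[S>\tfrac18\log k\big]\ge\tfrac17-C_\sigma/\log k.$$

Once $\sigma^{2k}\le3/4$, the claim follows from (7.1). The finitely many remaining $k$ are covered by enlarging $C_\sigma$. ∎

### 7.2. Proof of ratio bound

*Proof of Lemma 5.1.* Put $\ell:=\max(1-r,1/n)$ and $J:=\lfloor1/\ell\rfloor$, so that $1\le J\le n$. In (5.1) choose

$$F(y)=\frac{1+y+\dots+y^J}{1+r+\dots+r^J}.$$

Since $r\ge1-\ell$ and $J+1\ge1/\ell$, the denominator is at least $(1-e^{-1})/\ell$. It follows that

$$|F'(y)|\le C/\ell\quad(|y|\le1),\qquad |F(y)|\le C\min\Big(1,\frac{\ell}{|y-1|}\Big)\quad(y\in\mathbb T).$$

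For $|a|\le1$ we have both $|e_j(a)|\le2/\ell$ and $|e_j(a)|\le2/|a-r|$. Hence

$$\|\mathbf e(a)\|\le\frac{C\sqrt n}{\max(\ell,|a-r|)}.\tag{7.2}$$

On $\mathbb T$ we have $|y-r|\ge|y-1|/2$. Therefore

$$\int|F(y)|\,\|\mathbf e(y)\|^{1/2}d\mu(y)\le Cn^{1/4}\int_0^\infty\frac{\min(1,\ell/s)}{\max(\ell,s)^{1/2}}\,ds\le Cn^{1/4}\ell^{1/2}.$$

For $f\in\mathcal P_{2n-1}$ we can write $\xi(f)=\int f\,\Xi\,d\mu$, where $\Xi(y)=\sum_{j=0}^{2n-1}\xi_jy^{-j}$. For each $y\in\mathbb T$, this is a Gaussian of variance $2n$. Hölder's inequality and (5.2), used with an exponent between $p$ and $2$, give

$$[B(a,y)\,\Xi(y)]_p\le C_p\sqrt n\,\big(\|\mathbf e(a)\|\,\|\mathbf e(y)\|\big)^{1/2}.$$

Insert this in (5.1) and apply Minkowski's inequality:

$$[P(a)/P(r)-1]_p\le C_p|a-r|\Big(\ell^{-1}+n^{3/4}\ell^{1/2}\|\mathbf e(a)\|^{1/2}\Big).\tag{7.3}$$

By (7.2), the bracket is at most $Cn$. This proves (5.5).

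Under the hypotheses of (5.6), we have $\ell=\delta$ and $|e_j(a)|\le j(1-\delta/2)^{j-1}$. Thus $\|\mathbf e(a)\|\le C\delta^{-3/2}$, and the right side of (7.3) is at most $C_p(1+(n\delta)^{3/4})$. This proves (5.6). ∎

### 7.3. Other proofs

*Proof of Lemma 2.1.* We may assume $\mathbf e_i\ne\mathbf 0$. After rescaling $\mathbf e_i$ and $\mathbf v_i$, we may also assume $\|\mathbf e_i\|^2=1/2$.

Then $\mathbf I-\mathbf e_1\mathbf e_1^*-\mathbf e_2\mathbf e_2^*$ is positive semidefinite. So $\boldsymbol\xi$ has the law of $\boldsymbol\xi'+s_1\mathbf e_1+s_2\mathbf e_2$, where $\boldsymbol\xi',s_1,s_2$ are independent and $s_1,s_2$ are standard complex Gaussians.

Condition on $\boldsymbol\xi'$. The determinant $D=\det\mathbf H$ is affine in each $s_i$. With $b_{ij}=\mathbf v_i^{\mathsf T}\mathbf H^{-1}\mathbf v_j$, the symmetry of $\mathbf H$ gives

$$b_{ii}=\frac{\partial_iD}{D},\qquad b_{12}^2=b_{11}b_{22}-\frac{\partial_1\partial_2D}{D}.$$

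For any nonzero affine function $\alpha$,

$$\mathbb E|\alpha'/\alpha(s_1)|^p\le\kappa_p:=\sup_{c\in\mathbb C}\mathbb E|s_1+c|^{-p}<\infty.$$

Thus $\mathbb E|b_{ii}|^p\le\kappa_p$.

Unless it vanishes identically, $\partial_1\partial_2D/D$ equals $(\partial_2\partial_1D/\partial_1D)(\partial_1D/D)$. The first factor does not involve $s_1$. Integrating in $s_1$ and then in $s_2$ bounds the $p$th moment of the product by $\kappa_p^2$.

By Cauchy–Schwarz,

$$\mathbb E|b_{12}|^p\le\mathbb E|b_{11}b_{22}|^{p/2}+\mathbb E|\partial_1\partial_2D/D|^{p/2}\le2\kappa_p.\qquad∎$$

*Proof of Theorem 3.4.* Let $n=k-1$. By reversal, $L(k,0)$ has the law of $\|P_n\|_2/(|P_n(\sigma)|\,\mathcal E_k(1))$.

From $\|P_n\|_2^2\le\|P_n\|_\infty\|P_n\|_1$ and $\|P_n\|_\infty\le\sqrt k\,\|P_n\|_2$ we get $\|P_n\|_2\le\sqrt k\,\|P_n\|_1$. So (5.5) gives $\mathbb EL(k,0)\le C_\sigma k^{3/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $1\le L(k,0)\le k^3$ for all large $k$.

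The lower bound on the average follows from Theorem 3.2. For the upper bound, let $h_j=D_{j+1}/D_j$. The triangular factorization of the Hankel matrix gives

$$W_n(x):=\mathbf v(x)^{\mathsf T}\big([\xi_{i+j}]_{i,j<n}\big)^{-1}\mathbf v(x)=\sum_{j<n}\frac{P_j(x)^2}{h_j},$$

with $W_0=0$. In particular,

$$P_n^2=h_n(W_{n+1}-W_n).\tag{7.4}$$

Lemma 2.1 with $\mathbf e_1=\mathbf e_2=(x^j)_{0\le j\le2n-2}$ shows that $\mathbb E|W_n(x)|\le C\sqrt n$ on $\mathbb T$. Take $L^1(\mu)$ norms in (7.4) and apply Jensen's inequality:

$$2\,\mathbb E\log\|P_n\|_2\le\mathbb E\log|h_n|+\tfrac12\log(n+1)+C.$$

The terms $\log|h_n|$ telescope. By the inequalities of Hadamard and Jensen, $\mathbb E\log|D_K|\le\frac K2\log K$. Therefore

$$\sum_{n<K}\mathbb E\log\|P_n\|_2\le\tfrac K2\log K+CK.$$

Since $\Phi_n(\sigma)\ge0$ and $\mathcal E_k(1)\ge(1-\sigma^2)^{1/2}$, the upper bound follows. ∎

## Appendix A. Is the exponent for BiCG itself $3/8$?

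This appendix is heuristic and is not used above. Theorem 3.4 places the average exponent of $L(k,0)$ between $1/4$ and $1/2$. The gap reflects how unevenly $|P_n|$ is spread over the circle.

Suppose that $\log|P_n|$ behaves on $\mathbb T$ like a logarithmically correlated Gaussian field, with mean $\frac14\log n$ and variance $v\log n$. Identity (7.4) suggests that $\|P_n^2\|_2$ is at most of order $n$, up to logarithms. If that order is attained, comparing fourth moments gives $1+8v=2$, so $v=1/8$.

Second moments would then give $\|P_n\|_2\approx n^{1/4+v}=n^{3/8}$. We therefore conjecture that $\mathbb E\log L(k,0)\sim\frac38\log k$.
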